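# Distributed PageRank over One-Way Links with Communication Subpolynomial in the Inverse Teleportation Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PageRank values can be computed by the web pages themselves, each page sending data only along its outgoing links. The known iterative schemes of this kind require on the order of $1/m$ transmissions per page, where $m$ is the teleportation probability. We show that this dependence can be made subpolynomial. Suppose that the $n$ pages have distinct indices, share a clock, and know $n$, $m\le 1/2$, and their own out-degrees. On every directed graph without dangling nodes, our randomized algorithm gives each page its value to relative error $\varepsilon$ with high probability. Each page broadcasts only
$$2^{O(\sqrt{\log(1/m)})}\,\mathrm{polylog}\bigl(n/(m\varepsilon)\bigr)$$
bits in total, including all setup. The same bound holds under arbitrary finite delays if the pages know their in-degrees. If the delays are unbounded and the in-degrees are unknown, then $\Omega(1/m)$ messages on some link are necessary whenever $m\le1/8$, $\varepsilon<m/2$, and $n\ge 1/m$. An application to consensus with a known mixing time is also given. The upper bounds are asymptotic and their constants are large.

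## 1 Introduction

The PageRank of a web page is the long-run frequency with which a random surfer visits it [2]. The surfer follows random links, except that with probability $m$ it jumps to a uniformly chosen page. The power method is guaranteed to reduce the error only by the factor $1-m$ per step. Thus $1/m$ plays the role of a condition number.

Ishii and Tempo [1] proposed that the pages carry out this computation themselves, in the manner of agents seeking consensus. A main concern in their work is the communication load. They also argue for schemes in which a page uses only its outgoing links: these are known locally, while the incoming links of a popular page are costly to record. They left the convergence rate and the effect of delays for future research.

Several schemes have followed. A version using only outgoing links appears in [3], and almost sure convergence is shown in [4]. Exponential convergence is obtained in [5, 6] with additional information or two-way exchanges, and in [7] over outgoing links alone. In [7], each page transmits on the order of $1/m$ times per constant-factor reduction of the error. The Monte Carlo method of [8] runs for $O(m^{-1}\log n)$ rounds on directed graphs. The factor $1/m$ can be avoided by flooding the link structure, but the load is then polynomial in $n$.

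A much better dependence on $m$ is known in stronger models. Centralized solvers run in almost linear time [10], and fast parallel algorithms exist under all-to-all communication [13]. For undirected graphs with two-way links, the distributed Laplacian solvers of [11, 12] are almost optimal in time. These methods rely on global or two-way access to the graph. Over one-way links, a page may never learn what becomes of the data it sends.

In this paper, we show that the factor $1/m$ in the communication load can nevertheless be reduced to $2^{O(\sqrt{\log(1/m)})}$, at the price of a factor polylogarithmic in $n/(m\varepsilon)$. This is the main result, Theorem 1. It assumes synchronous pages that have distinct indices and know $n$, $m\le 1/2$, and their out-degrees. The algorithm has three features. First, a page only broadcasts, the same message going over all its outgoing links. Second, no preprocessing is assumed, and the memory of a page does not grow with its in-degree. Third, all pages stop at a predetermined time, which is $1/m$ up to a polylogarithmic factor, and with high probability each has a small relative error. We know of no published one-way scheme whose load is sublinear in $1/m$ and polylogarithmic in $n/\varepsilon$.

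We also treat unbounded delays. Theorem 3 shows that the communication bound survives if each page knows its in-degree. Without this knowledge, a load of order $1/m$ is unavoidable when $m\le 1/8$, $\varepsilon<m/2$, and $n\ge1/m$.

The approach starts from the idea in [1] of replacing a matrix by sparse random matrices with a suitable average. We apply it to the resolvent of the link matrix, which represents many steps at once. The key observation is a maximum principle. If entries of the resolvent are sampled with thresholds common to each column, then the pages that need a given value can relay it to each other in the direction of the links. Moreover, they can find out which values they need by one-way communication.

Several ingredients are known. The thresholds are those of priority and precision sampling [15, 16], and large entries are identified by the bit tests of [17]. Sketches of personalized PageRank vectors were used in [18], and searches pruned by common random ranks in [19]. Gradually decreasing a regularization parameter is used in [9] and, together with sketching, in [14]. Our recursion is a multigrid W-cycle, with its depth balanced against the cost per level as in [10]. Weighted maximum norms are standard for asynchronous iterations [20].

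The paper is organized as follows. Section 2 states the problem. Section 3 constructs the sampled resolvents, and Section 4 combines them into the algorithm. Consensus is discussed in Section 5. Section 6 covers random update times and limited bandwidth, and Section 7 covers unbounded delays. Section 8 concludes the paper. Two technical arguments are given in the Appendix.

*Notation:* Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector. For $w>0$, let $\|z\|_w:=\max_i|z_i|/w_i$. Matrix norms are the induced ones. We write $\log$ for the base-2 logarithm.

## 2 The PageRank problem over one-way links

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, where $(j,i)\in\mathcal E$ means that page $j$ links to page $i$. As in [1], every page $j$ has $n_j\ge1$ outgoing links. The link matrix $A$ has $a_{ij}=1/n_j$ if $(j,i)\in\mathcal E$ and $a_{ij}=0$ otherwise. For $m\in(0,1/2]$, the PageRank vector is the solution of
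$$x^*=(1-m)Ax^*+\frac mn\mathbf 1 .$$
Note that $x_i^*\ge m/n$. Given $\varepsilon\in(0,1)$, each page $i$ should obtain a number $x_i$ with
$$|x_i-x_i^*|\le\varepsilon x_i^*. \tag{1}$$

**Assumption 1.**

(i) Page $i$ knows $n$, $m$, $\varepsilon$, its index $i$, and $n_i$. It has private random bits.

(ii) At each time step, a page either stays silent or broadcasts a bit string. The string reaches the pages it links to before the next step. There is no other communication.

The *load* of a page is the total number of bits it broadcasts. Vectors are stored entrywise, with $z_i$ at page $i$. Our construction uses only the following properties of $A$.

- **(P1)** $A\ge0$ and $\|A^t\|_\infty\le n$ for all $t\ge0$.
- **(P2)** For $i\ne j$, $a_{ij}>0$ only if $(j,i)\in\mathcal E$. The product $Az$ can be formed with each page broadcasting one number.

For (P2), page $j$ broadcasts $z_j/n_j$ and each page adds up what it receives.

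**Example 1.** Let $m\le1/8$, $n\ge1/m$, and $H:=\lfloor 1/(2m)\rfloor$, so that $H\le n-2$. For $1\le r\le H$, define a web $\mathcal G_r$ with one outgoing link per page. Page $i$ links to $i-1$ for $2\le i\le r$, page $n$ links to $n-1$, and every other page links to $n$. The value of page 1 is
$$v_r=\frac{1-(1-m)^r}{n}\le\frac1{2n},\qquad v_{r+1}-v_r=\frac{m(1-m)^r}{n}\ge\frac m{2n}.$$
Hence, for $\varepsilon<m/2$, the intervals $I_r:=[(1-\varepsilon)v_r,(1+\varepsilon)v_r]$ are disjoint.

Page 1 cannot distinguish $\mathcal G_{H-1}$ from $\mathcal G_H$ within $H-2$ steps, so time of order $1/m$ is necessary. Likewise, no fixed polynomial in $A$ of degree less than $H-1$, applied to $\mathbf 1$, achieves (1) on both webs. In particular, Chebyshev-type acceleration does not help. ▽

We now fix the parameters. Let $N$ be the least power of two that is at least $\max\{n/(m\varepsilon),N_0\}$, where $N_0$ is a sufficiently large absolute constant. Set
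$$\Lambda:=\log N,\qquad L:=\bigl\lceil\sqrt{\log(1/m)}\,\bigr\rceil,\qquad \kappa:=2^L,$$
$$\gamma:=(10\kappa)^{-2},\qquad \delta:=\gamma/16,\qquad R:=\Lambda^2/\delta^2,\qquad \eta:=2^{-\Lambda^2}.$$
A quantity is called *moderate* if it is at most $(\kappa\Lambda)^C$ for an absolute constant $C$. The goal is a moderate load.

Since $\kappa\le2^{\sqrt\Lambda+1}$, we may choose $N_0$ so that each moderate quantity below is at most $N$. We may also assume that $\eta$ is smaller than any fixed power of $1/N$ that we need. The analysis is carried out in exact arithmetic. Appendix A.3 shows that a moderate number of bits per number suffices.

## 3 A randomized approach to long-range updates

### 3.1 Resolvents and their weights

For $\mu\in(0,1]$, let
$$K(\mu):=(1+\mu)I-A,\qquad Q(\mu):=\mu K(\mu)^{-1}=\sum_{t\ge0}\frac{\mu}{(1+\mu)^{t+1}}A^t .$$
Every power of $Q(\mu)$ is a convex combination of powers of $A$. Hence
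$$Q(\mu)\ge0,\qquad \|Q(\mu)^t\|_\infty\le n\quad(t\ge0). \tag{2}$$
With $\lambda:=m/(1-m)\in[m,1]$, we have $x^*=Q(\lambda)\mathbf 1/n$.

**Definition 1.** A vector $w$ is a *weight for* $\mu$ if $\frac12\mathbf 1\le w\le3N\mathbf 1$ and $Aw\le(1+\mu/2)w$.

A weight for $\mu$ is also a weight for every larger parameter. For any matrix $X$, it satisfies $\|X\|_\infty\le6N\|X\|_w$. Given a weight for $\mu$, define
$$p_{ij}:=\frac{Q(\mu)_{ij}\,w_j}{2w_i}.$$
Part (ii) of the next lemma is the maximum principle that makes one-way communication possible.

**Lemma 1.** For a weight $w$ for $\mu$, the following hold.

(i) $\|Q(\mu)\|_w\le2$, that is, $\sum_jp_{ij}\le1$ for all $i$.

(ii) If $p_{ij}>0$, then $\mathcal G$ contains a directed path from $j$ to $i$, of length at most $(4/\mu)\ln(1/p_{ij})$, on which every page $h$ satisfies $p_{hj}\ge p_{ij}$.

*Proof:* (i) We have $K(\mu)w\ge(\mu/2)w$. Multiplying by $K(\mu)^{-1}\ge0$ gives $Q(\mu)w\le2w$.

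(ii) Let $i\ne j$. The $(i,j)$ entry of $K(\mu)Q(\mu)=\mu I$ yields
$$(1+\mu)p_{ij}=\sum_h\frac{a_{ih}w_h}{w_i}\,p_{hj}\le\Bigl(1+\frac\mu2\Bigr)\max_{h:\,a_{ih}>0}p_{hj}.$$
Since $\mu\le1$, some $h$ with $a_{ih}>0$ has $p_{hj}\ge(1+\mu/3)p_{ij}$. Then $h\ne i$, so $(h,i)\in\mathcal E$.

Repeat this step from $h$ as long as the current page is not $j$. The values grow by the factor $1+\mu/3\ge e^{\mu/4}$ each time, and by (i) they never exceed 1. Hence $j$ is reached within the stated number of steps. ∎

### 3.2 Sampled resolvents and their accuracy

Each page $j$ owns $R$ *tokens* $c=(j,r)$, $r=1,\dots,R$. For each of them it draws $t_c$ independently and uniformly from $\{1/N^2,2/N^2,\dots,1\}$. The *score* of token $c=(j,r)$ at page $i$ is
$$y_{ic}:=p_{ij}/t_c .$$
Page $i$ does not know the $p_{ij}$. It can still identify its high-scoring tokens, provided that the pages have some way of multiplying by $Q(\mu)$.

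**Lemma 2.** Suppose that the pages hold a weight $w$ for $\mu$ and can multiply vectors by a fixed matrix $X$ with $\|X-Q(\mu)\|_\infty\le N^4\eta$. Using private random bits and a moderate number of such products, which can run in parallel, each page $i$ obtains lists of tokens $\mathcal T_i\subseteq\mathcal F_i$. Except with probability $e^{-\Lambda^2/2}$, these satisfy, for all $i$,
$$
\begin{gathered}
\{c:y_{ic}\ge\tfrac34\}\subseteq\mathcal F_i\subseteq\{c:y_{ic}\ge\tfrac14\},\qquad |\mathcal F_i|\le16\Lambda R,\\
\{c:y_{ic}\ge1\}\subseteq\mathcal T_i\subseteq\{c:y_{ic}\ge1-\delta\}.
\end{gathered}\tag{3}
$$

The proof is in Appendix A.2. Page $i$ will forward the tokens in $\mathcal F_i$ and use those in $\mathcal T_i$. Define the *sampled resolvent* $\widehat Q$ by
$$(\widehat Qz)_i:=\frac{2w_i}{R}\sum_{(j,r)\in\mathcal T_i}\frac{z_j}{w_j}. \tag{4}$$

The protocol for applying $\widehat Q$ to $z$ is as follows. Page $j$ broadcasts the pair $(c,z_j/w_j)$ for each of its own tokens $c\in\mathcal F_j$. When a page $h$ first receives the pair for another page's token $c\in\mathcal F_h$, it records the pair and broadcasts it once. All other pairs are discarded. After $\lceil8\Lambda/\mu\rceil$ steps, each page evaluates (4).

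**Proposition 1.** The sampled resolvent has the following properties.

(i) If (3) holds, the protocol computes $\widehat Qz$ for every $z$, and each page broadcasts at most $16\Lambda R$ pairs.

(ii) For each fixed $z$, except with probability $\nu:=e^{-\Lambda^2/4}$, property (3) holds and
$$\|(\widehat Q-Q(\mu))z\|_w\le\gamma\|z\|_w .$$

*Proof:* (i) The bound on the number of pairs is part of (3). Let $c=(j,r)\in\mathcal T_i$. Then $y_{ic}\ge3/4$, so $p_{ij}\ge\frac34N^{-2}$. The path in Lemma 1(ii) therefore has length at most $8\Lambda/\mu$. Every page $h$ on it has $y_{hc}\ge y_{ic}\ge3/4$, and hence $c\in\mathcal F_h$. Thus the pair reaches page $i$ in time.

(ii) Assume $\|z\|_w=1$, put $f_j:=z_j/w_j\in[-1,1]$, and fix $i$. Note that $(Q(\mu)z)_i=2w_i\sum_jp_{ij}f_j$. Consider the sum of independent terms
$$V:=\sum_{c=(j,r)}f_j\,\mathbb 1\{y_{ic}\ge1\}.$$
The event $y_{ic}\ge1$ has probability between $p_{ij}-N^{-2}$ and $p_{ij}$. Since $nN^{-2}\le\delta$,
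$$\Bigl|E[V]-R\sum_jp_{ij}f_j\Bigr|\le\delta R,\qquad \mathrm{Var}(V)\le R .$$
By Bernstein's inequality (10), $|V-E[V]|\le\delta R$ except with probability $2e^{-\Lambda^2/3}$.

Next, the event $1-\delta\le y_{ic}<1$ means $p_{ij}<t_c\le p_{ij}/(1-\delta)$. Its probability is at most $2\delta p_{ij}+N^{-2}$. The expected number of such tokens is thus at most $3\delta R$. By (9), there are at most $6\delta R$ of them, except with probability $e^{-\delta R}$.

Under (3), the sum in (4) differs from $V$ only by terms from these tokens. Therefore
$$|(\widehat Qz-Q(\mu)z)_i|\le2w_i(\delta+\delta+6\delta)=\gamma w_i .$$
A union bound over $i$, together with Lemma 2, completes the proof. ∎

**Example 2.** On a directed ring with $n\ge1/\mu$, the vector $\mathbf 1$ is a weight. We have $p_{ij}\le\mu(1+\mu)^{-d}$, where $d$ is the distance from $j$ to $i$. Under (3), only tokens with $t_c\le4\mu$ are ever sent. Information travels over distances of order $1/\mu$, but each page relays it for only a few sources. ▽

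## 4 The multilevel update scheme

Two difficulties remain. A sampled resolvent is accurate only to within $\gamma$, and only on vectors chosen independently of it. In addition, Lemma 2 requires the very matrix that we wish to apply. We address these in turn, using the levels
$$\rho:=\lambda^{-1/L}\in[1,\kappa],\qquad \lambda_\ell:=\rho^{-\ell},\qquad K_\ell:=K(\lambda_\ell),\qquad Q_\ell:=Q(\lambda_\ell)$$
for $\ell=0,\dots,L$. Thus $\lambda_0=1$ and $\lambda_L=\lambda$.

### 4.1 Error reduction across the levels

Fix $s\in\{1,\dots,L\}$ and a weight $w$ for $\lambda_s$. It is then a weight for $\lambda_0,\dots,\lambda_s$. We define random approximate inverses $Z_\ell$ of $K_\ell$ for $\ell\le s$. Let
$$Z_0:=\sum_{t<t_0}2^{-t-1}A^t,$$
where $t_0=O(L)$ is the least integer with $(3/4)^{t_0}\le\gamma$. For $\ell\ge1$, let
$$Y:=\bigl(I+(\rho-1)\widehat Q_\ell\bigr)Z_{\ell-1},$$
where $\widehat Q_\ell$ is a sampled resolvent for $\lambda_\ell$ and $w$, independent of $Z_{\ell-1}$. With an independent copy $Y'$ of $Y$, set
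$$Z_\ell b:=Yb+Y'(b-K_\ell Yb).$$
Applying $Z_\ell$ takes one application each of $Y$, $Y'$, and $A$.

Finally, take $\Lambda^2$ independent copies $Z_s^{(q)}$ of $Z_s$ and consider the recursion
$$x(0)=0,\qquad x(q)=x(q-1)+Z_s^{(q)}\bigl(\lambda_sb-K_sx(q-1)\bigr). \tag{5}$$
Let $\widetilde Q_s$ be the matrix that maps $b$ to $x(\Lambda^2)$.

**Lemma 3.** These matrices satisfy the following.

(i) For each fixed $x$ and $\ell\le s$, except with probability $(2^{\ell+1}-2)\nu$,
$$\|(I-Z_\ell K_\ell)x\|_w\le\gamma\|x\|_w .$$

(ii) Except with probability $2n\kappa\Lambda^2\nu$,
$$\|\widetilde Q_s-Q_s\|_\infty\le\eta . \tag{6}$$

*Proof:* (i) For $\ell=0$, we have $I-Z_0K_0=(A/2)^{t_0}$ and $\|A\|_w\le3/2$, so the claim holds.

For $\ell\ge1$, the relation $K_{\ell-1}-K_\ell=(\lambda_{\ell-1}-\lambda_\ell)I$ gives
$$B:=K_\ell^{-1}K_{\ell-1}=I+(\rho-1)Q_\ell,\qquad B^{-1}=I-(1-\rho^{-1})Q_{\ell-1}.$$
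By Lemma 1(i), $\|B\|_w\le2\kappa$ and $\|B^{-1}\|_w\le3$. Put
$$v:=B^{-1}x,\qquad u:=Z_{\ell-1}K_\ell x=Z_{\ell-1}K_{\ell-1}v .$$
By induction, except with probability $(2^\ell-2)\nu$, we have $\|u-v\|_w\le3\gamma\|x\|_w$ and hence $\|u\|_w\le4\|x\|_w$. Moreover,
$$YK_\ell x-x=(\rho-1)(\widehat Q_\ell-Q_\ell)u+B(u-v).$$
Since $u$ is independent of $\widehat Q_\ell$, Proposition 1(ii) applies to it. Except with total probability $(2^\ell-1)\nu$, we obtain
$$\|(I-YK_\ell)x\|_w\le(4\kappa\gamma+6\kappa\gamma)\|x\|_w=\sqrt\gamma\,\|x\|_w .$$
Now $I-Z_\ell K_\ell=(I-Y'K_\ell)(I-YK_\ell)$, and $Y'$ is independent of $Y$. Applying the last bound twice proves (i).

(ii) By (5),
$$Q_s-\widetilde Q_s=\Delta\,Q_s,\qquad \Delta:=(I-Z_s^{(\Lambda^2)}K_s)\cdots(I-Z_s^{(1)}K_s).$$
Apply (i) to the factors in succession, starting from each coordinate vector $e_j$. Except with the stated probability, $\|\Delta e_j\|_w\le\gamma^{\Lambda^2}\|e_j\|_w$ for all $j$. Then $\|\Delta\|_w\le n\gamma^{\Lambda^2}$. By (2), $\|\Delta Q_s\|_\infty\le6Nn^2\gamma^{\Lambda^2}\le\eta$. ∎

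Part (ii) is a bound on a matrix norm. Consequently, $\widetilde Q_s$ can be stored and reused on arbitrary inputs, including inputs that depend on its own random choices.

### 4.2 Passing to the next level

The next lemma turns an accurate matrix at one level into a more expensive accurate matrix at the next level. The latter is used only during setup.

**Lemma 4.** Suppose that (6) holds at level $\ell-1$, and let $T:=\lceil2\rho\Lambda^2\rceil$.

(i) For $\mu\in[\lambda_\ell/2,\lambda_\ell]$, there is a matrix $X$ with $\|X-Q(\mu)\|_\infty\le N^4\eta$ that can be applied through $T$ applications of $\widetilde Q_{\ell-1}$.

(ii) For $\mu=\lambda_\ell/2$, the vector $w:=X\mathbf 1/\mu$ is a weight for $\lambda_\ell$.

*Proof:* (i) Write $Q=Q_{\ell-1}$ and $\widetilde Q=\widetilde Q_{\ell-1}$, and let $\theta:=1-\mu/\lambda_{\ell-1}\in[0,1-1/(2\rho)]$. From $K(\mu)=K_{\ell-1}(I-\theta Q)$, we get
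$$Q(\mu)=(1-\theta)\sum_{t\ge0}\theta^tQ^{t+1}.$$
Define $X$ by keeping the terms with $t<T$ and replacing $Q$ by $\widetilde Q$. By (2), the truncation error is at most $n\theta^T\le n\eta$. Expanding $(Q+(\widetilde Q-Q))^t$ and using (2) again gives
$$\|\widetilde Q^{\,t}-Q^t\|_\infty\le n\bigl((1+n\eta)^t-1\bigr)\le2n^2t\eta\qquad(t\le N). \tag{7}$$
The total error is at most $n\eta+2n^2T\eta\le N^4\eta$.

(ii) The vector $w^\circ:=K(\mu)^{-1}\mathbf 1$ has entries between $2/3$ and $n/\mu\le2N$. By (i), $\|w-w^\circ\|_\infty\le N^{-2}$. Hence $\frac12\mathbf 1\le w\le3N\mathbf 1$, and
$$K(\mu)w\ge\bigl(1-(n+2)N^{-2}\bigr)\mathbf 1\ge0 .$$
The last inequality says that $Aw\le(1+\lambda_\ell/2)w$. ∎

### 4.3 The distributed algorithm and its convergence

**Algorithm 1.** The pages jointly execute the following.

0) Let $\widetilde Q_0:=\sum_{t<2\Lambda^2}2^{-t-1}A^t$, and set $s=1$.

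1) Compute a weight $w$ for $\lambda_s$ by Lemma 4(ii).

2) For every sampled resolvent occurring in $\widetilde Q_s$, draw fresh tokens and compute the lists by Lemma 2, with this weight. At level $\ell\le s$, use the matrix $X$ obtained from $\widetilde Q_{\ell-1}$ by Lemma 4(i). Run all these products in parallel.

3) Store the weight and the lists, which determine $\widetilde Q_s$. If $s<L$, increase $s$ by one and return to Step 1.

4) Output $x:=\widetilde Q_L\mathbf 1/n$. ▽

Each transmitted item carries a tag naming the operation to which it belongs. We can now state the main result.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $n\ge2$, $m\in(0,1/2]$, $\varepsilon\in(0,1)$, and every web without dangling nodes. Let
$$\Gamma:=2^{C\sqrt{\log(1/m)}}\,\log^C\frac{n}{m\varepsilon}. \tag{8}$$
Under Assumption 1, with probability at least $1-1/N$, Algorithm 1 has the following properties.

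(i) Every page $i$ outputs $x_i$ with $|x_i-x_i^*|\le\varepsilon x_i^*$.

(ii) Every page broadcasts at most $\Gamma$ bits in total. Processing incoming items one at a time, it stores at most $\Gamma$ bits.

(iii) All pages stop within $m^{-1}\log^C\bigl(n/(m\varepsilon)\bigr)$ steps.

*Proof:* (i) By (P1), $\widetilde Q_0$ satisfies (6). Call stage $s$ successful if all its lists satisfy (3) and $\widetilde Q_s$ satisfies (6).

Condition on the random choices of the earlier stages, and suppose that these stages were successful. By Lemma 4, Step 1 produces a weight and the hypothesis of Lemma 2 holds in Step 2. Each sampled resolvent of stage $s$ is now a function of its own fresh random bits, so these matrices are independent. There are fewer than $2\kappa\Lambda^2$ of them. By Lemmas 2 and 3, stage $s$ fails with probability at most $4n\kappa\Lambda^2\nu$.

Summing over the $L$ stages gives a failure probability of at most $1/N$. If all stages succeed, then $\|x-x^*\|_\infty\le\eta\le\varepsilon m/n$, which implies (1).

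(ii) One application of $Z_s$ uses $2^{s-\ell+1}$ sampled resolvents of level $\ell$, for $\ell=1,\dots,s$, and $O(2^sL)$ products with $A$. Since $2^s\le\kappa$, one application of $\widetilde Q_s$ consists of a moderate number of these operations. By Proposition 1(i) and (P2), each of them requires a moderate number of items from each page.

Stage $s$ builds fewer than $2\kappa\Lambda^2$ sampled resolvents. Each needs a moderate number of products with $X$, and each such product takes $T$ applications of a stored matrix $\widetilde Q_{\ell-1}$. Stored matrices are never rebuilt, so the costs of the stages add. The total number of operations, and of items sent by a page, is therefore moderate. By Appendix A.3, so is the number of bits per item.

A page keeps its own entries of the vectors, its lists, and one value per listed token and operation. Incoming numbers are summed on arrival, and unlisted tokens are discarded. Its memory is thus also moderate.

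(iii) Let $\bar\rho:=\max\{2,\rho\}$. One application of $\widetilde Q_s$ lasts at most
$$\Lambda^2\Bigl(\sum_{\ell=1}^s2^{s-\ell+1}\lceil8\Lambda\rho^\ell\rceil+O(2^sL)\Bigr)\le\Lambda^{O(1)}\bar\rho^{\,s}$$
steps. Since the products in Step 2 run in parallel, stage $s$ lasts at most $2T\Lambda^{O(1)}\bar\rho^{\,s-1}\le\Lambda^{O(1)}\bar\rho^{\,s}$ steps. Finally, $L\le\Lambda$ and $\bar\rho^{\,L}\le\max\{2^L,1/\lambda\}\le2/m$. ∎

We add three remarks. First, by Example 1, the worst-case dependence of the running time on $m$ is optimal up to the logarithmic factor. Second, since (6) is a norm bound, the stored matrix $\widetilde Q_L$ also gives the personalized PageRank vector $Q(\lambda)b$ of any probability vector $b$, to additive error $O(\eta)$ and without further setup. Third, the constant $C$ is large. The theorem concerns the growth of the load as $m\to0$, and it offers no gain over the power method at the customary value $m=0.15$.

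## 5 Relations to consensus problems

The analogy with consensus motivated the schemes in [1]. Here it can be used in the opposite direction, because the construction of $\widetilde Q_L$ relies only on (P1) and (P2).

Consider $n$ agents on a strongly connected digraph, communicating as in Assumption 1 and holding values $z_i\in[-1,1]$. We treat two standard update matrices.

(a) The matrix $A$ is primitive, row stochastic, and compatible with the graph, and each agent knows its own row. Then $A^t\to A^\infty=\mathbf 1\pi^T$, and the iteration reaches the weighted consensus value $\pi^Tz$.

(b) The matrix $A$ has $a_{ij}=1/(n_j+1)$ if $(j,i)\in\mathcal E$ or $i=j$, where $\mathcal E$ has no self-loops. This is the push-sum matrix [21]. It is column stochastic, and $A^t\to A^\infty=\pi\mathbf 1^T$.

In both cases $\pi$ is a positive probability vector, and (P1) and (P2) hold. In case (a), messages also carry the index of the sender. Let $\|\cdot\|$ denote the $\infty$-norm in case (a) and the 1-norm in case (b).

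**Theorem 2.** Suppose that the agents know an integer $\tau\ge2$ with $\|A^\tau-A^\infty\|\le1/2$. With probability at least $1-1/n$, the following can be achieved by one-way broadcasts.

(i) In case (a), every agent obtains $\pi^Tz$ within $\varepsilon$, with load $2^{O(\sqrt{\log\tau})}\,\mathrm{polylog}(n\tau/\varepsilon)$.

(ii) In case (b), suppose that the agents also know $\beta>0$ with $\beta\le\min_i\pi_i$. Then every agent obtains the average $\bar z:=\mathbf 1^Tz/n$ within $\varepsilon$, with load $2^{O(\sqrt{\log\tau})}\,\mathrm{polylog}\bigl(n\tau/(\beta\varepsilon)\bigr)$.

*Proof:* For $t=q\tau+r$ with $0\le r<\tau$, we have $A^t-A^\infty=(A^\tau-A^\infty)^q(A^r-A^\infty)$. Hence $\sum_{t\ge0}\|A^t-A^\infty\|\le4\tau$. Take $m:=1/(8\tau)$. Since $Q_L=m\sum_t(1-m)^tA^t$, it follows that $\|Q_L-A^\infty\|\le1/2$.

Run Steps 0–3 of Algorithm 1, with $\beta\varepsilon$ in place of $\varepsilon$ in case (b). Let $J:=3\Lambda$. From $Q_L^J-A^\infty=(Q_L-A^\infty)^J$ and (7),
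$$\|\widetilde Q_L^{\,J}-A^\infty\|_\infty\le n2^{-J}+2n^2J\eta\le2N^{-2}.$$
In case (a), the agents output $\widetilde Q_L^{\,J}z$.

In case (b), agent $i$ divides $(\widetilde Q_L^{\,J}z)_i$ by $(\widetilde Q_L^{\,J}\mathbf 1)_i$. These numbers are within $2N^{-2}$ of $n\pi_i\bar z$ and $n\pi_i$, respectively. The ratio is therefore within $8N^{-2}/(n\beta)\le\varepsilon$ of $\bar z$. ∎

The usual guarantee for the plain iteration requires a number of broadcasts proportional to $\tau$. Averaging by propagating minima [22] needs no bound on $\tau$, but its cost grows as $\varepsilon^{-2}$. Theorem 2 gives a load of $n^{o(1)}$ whenever $\tau$, $1/\beta$, and $1/\varepsilon$ are polynomial in $n$.

## 6 Extensions to random updates and limited bandwidth

We first consider the random activation of [1]. At each time, every page is allowed to transmit with probability $\alpha$, independently of everything else. We also allow each message to be delayed by up to $d$ steps.

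**Corollary 1.** Suppose that the pages share the time index and know $\alpha$ and $d$. Then (1) is achieved with load at most $\Gamma$, with probability at least $1-2/N$. The running time in Theorem 1 is multiplied by $\lceil\Lambda^2/\alpha\rceil+d$.

*Proof:* Replace each step by a window of that length. A page sends its message for the step at its first opportunity among the initial $\lceil\Lambda^2/\alpha\rceil$ instants. It has no such opportunity with probability at most $e^{-\Lambda^2}$. There are at most $N^2$ pairs of a page and a step, so a union bound applies. ∎

Next, we limit each page to one bit per step and ask for a short running time instead of a small load. The result is a counterpart, for directed graphs and one-way links, of the time bound in [11].

**Corollary 2.** Under Assumption 1, suppose that the pages know an upper bound $D$ on all finite directed distances in $\mathcal G$. With each page broadcasting at most one bit per step, (1) is achieved with probability at least $1-1/N$ within $\Gamma\min\{1/m,\sqrt n+D\}$ steps, for a suitable constant $C$ in (8).

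*Proof:* Execute the moderately many operations of Algorithm 1 one after another. Each original step can be simulated by a moderate number of one-bit steps. This gives the bound $\Gamma/m$. It remains to deliver the tokens of one sampled resolvent in a moderate multiple of $\sqrt n+D$ steps.

Run the protocol of Section 3.2 for $\lceil\sqrt n\rceil$ steps. A page that first receives a listed token in the last of these steps marks it as *long*. A long token is on the lists of at least $\sqrt n$ pages, so by (3) there are at most $16\Lambda R\sqrt n$ long tokens.

Suppose that $c\in\mathcal T_i$ has not yet reached $i$. Take a shortest path from its owner to $i$ through pages listing $c$. The page at distance $\lceil\sqrt n\rceil$ on this path has marked $c$. Hence there is a path $h_0,\dots,h_g=i$ in $\mathcal G$, with $g\le D$, from a page that has marked $c$.

Now flood the long tokens regardless of the lists, as in [23]. At each step, a page sends one token that it knows to be long and has not yet sent in this phase, if there is one. We claim that by step $e+q$, page $h_e$ has sent either $c$ or at least $q$ tokens. This is clear if $e=0$ or $q=0$. Otherwise, by induction, after step $e+q-1$ page $h_e$ knows $c$ or at least $q$ tokens, and it has sent $c$ or at least $q-1$ tokens. If the claim does not hold yet, it has a token to send in the next step. This proves the claim, and so $c$ reaches $i$ within $D+16\Lambda R\sqrt n$ steps. ∎

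In this variant, the load is no longer bounded by $\Gamma$.

## 7 Discussion on unbounded delays

It is observed in [1] that asynchronous iteration [20] tolerates delays but makes use of the incoming links. We show that, for a small load, some information about the incoming links is indeed necessary, and that their number is enough.

In this section, every message is delivered after an arbitrary finite delay, on which no bound is known.

**Theorem 3.** Suppose that Assumption 1(i) holds and that communication is one-way with arbitrary finite delays.

(i) If each page also knows its in-degree, then there is an algorithm without clocks with the following property. With probability at least $1-1/N$, for every pattern of delays, each page outputs $x_i$ satisfying (1) and has load at most $\Gamma$.

(ii) Let $m\le1/8$, $\varepsilon<m/2$, and $n\ge1/m$. Suppose that the pages have no initial information about their incoming links. They may share a clock and know the targets of their outgoing links. Consider any randomized algorithm whose estimates, for every web and pattern of delays, satisfy (1) from some time on with probability at least $0.9$. Then for some web and delays, the expected number of messages on one link is at least $1/(6m)$.

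*Proof:* (i) Arrange the operations of Algorithm 1 in a fixed order compatible with their dependencies, and let each page execute them in this order. For a product with $A$, a page broadcasts its number and waits for as many numbers with that tag as its in-degree. For a sampled resolvent, it sends its own listed tokens and waits for the tokens in $\mathcal T_i$, whose identities it knows. Messages that arrive early are buffered. A page continues to forward each token in $\mathcal F_i$ once, even after it has completed the operation or produced its output.

Fix random bits for which all stages of the synchronous execution succeed. Suppose that all pages eventually complete the operations preceding a given one, with the same results as in the synchronous execution. If the given operation is a product with $A$, all awaited numbers are sent and hence arrive. If it is a sampled resolvent, every awaited token arrives along the path in the proof of Proposition 1(i). In either case, the result does not depend on the order of arrival.

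By induction, all pages produce the synchronous outputs. Each page still sends at most one item per product with $A$ and at most $|\mathcal F_i|$ items per application of a sampled resolvent.

(ii) We use the webs $\mathcal G_1,\dots,\mathcal G_H$ and the disjoint intervals $I_r$ of Example 1. We choose times $k_1<\dots<k_H$ inductively. Let $E_r$ be the execution on $\mathcal G_r$ in which, for each $i<r$, the link $(i+1,i)$ delivers nothing until after time $k_i$. Apart from this, messages are delivered as early as possible. All executions use the same random bits.

We may assume that in each $E_r$ page 1 almost surely receives finitely many messages, since otherwise the conclusion already holds. Then $k_r$ can be chosen so that the following event $\mathcal A_r$ has probability at least $0.85$: in $E_r$, page 1 receives nothing after time $k_r$, and its estimate lies in $I_r$ at all times $k\ge k_r$.

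Up to time $k_r$, the pages $1,\dots,r$ have identical histories in $E_r,\dots,E_H$. Suppose that $\mathcal A_r\cap\mathcal A_{r+1}$ occurs. Then page 1 must receive a message in $E_{r+1}$ during $(k_r,k_{r+1}]$. Otherwise its history up to $k_{r+1}$ would be the same in $E_r$ and $E_{r+1}$, and its estimate at that time would lie in $I_r\cap I_{r+1}=\emptyset$. The same message is received in $E_H$.

Each event $\mathcal A_r\cap\mathcal A_{r+1}$ has probability at least $0.7$. Hence the expected number of messages on the link $(2,1)$ in $E_H$ is at least $0.7(H-1)\ge0.7/(4m)\ge1/(6m)$. ∎

For $n=\lceil1/m\rceil$ and $\varepsilon=m/3$, knowledge of the in-degrees thus changes the required load from $\Omega(1/m)$ to $m^{-o(1)}$. In part (i), the buffer of a page may grow with its in-degree, so the memory bound of Theorem 1 is not claimed there.

## 8 Conclusion

We have shown that PageRank can be computed over outgoing links alone with a load that is subpolynomial in $1/m$ and polylogarithmic in $n/\varepsilon$. This holds with a common clock and known delay bounds, or with known in-degrees. With unbounded delays and unknown in-degrees, a load of order $1/m$ is unavoidable at accuracy $\varepsilon<m/2$ on sufficiently large webs. The method also applies to consensus on digraphs with a known mixing time. We have not determined whether the one-way load can be made polylogarithmic in $1/m$. Lost messages, changing links, and smaller constants also remain to be studied.

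## References

[1] H. Ishii and R. Tempo. Distributed randomized algorithms for the PageRank computation. *IEEE Trans. Autom. Control*, 55:1987–2002, 2010. arXiv:1203.6599.

[2] S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 30, 1998.

[3] H. Ishii, R. Tempo, and E.-W. Bai. A web aggregation approach for distributed randomized PageRank algorithms. arXiv:1203.6606.

[4] W. Zhao, H.-F. Chen, and H. Fang. Convergence of distributed randomized PageRank algorithms. arXiv:1305.3178.

[5] K. You, R. Tempo, and L. Qiu. Distributed algorithms for computation of centrality measures in complex networks. arXiv:1507.01694.

[6] L. Dai and N. Freris. Fully distributed PageRank computation with exponential convergence. arXiv:1705.09927.

[7] A. Suzuki and H. Ishii. Efficient PageRank computation via distributed algorithms with web clustering. arXiv:1907.09979.

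[8] A. Das Sarma, A. R. Molla, G. Pandurangan, and E. Upfal. Fast distributed PageRank computation. arXiv:1208.3071.

[9] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.

[10] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

[11] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. *FOCS*, 2021. arXiv:2012.15675.

[12] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, and T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.

[13] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski. Walking randomly, massively, and efficiently. arXiv:1907.05391.

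[14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[15] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54, 2007.

[16] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[17] G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Trans. Database Systems*, 30, 2005.

[18] T. Sarlós, A. A. Benczúr, K. Csalogány, D. Fogaras, and B. Rácz. To randomize or not to randomize: Space optimal summaries for hyperlink analysis. *WWW*, 2006.

[19] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55, 1997.

[20] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

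[21] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.

[22] D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Trans. Inform. Theory*, 54, 2008.

[23] D. M. Topkis. Concurrent broadcast for information dissemination. *IEEE Trans. Software Eng.*, 11, 1985.

[24] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Appendix

### A.1 Preliminaries

We use two standard bounds for a finite sum $V$ of independent random variables [24]. If the terms lie in $[0,1]$ and $E[V]\le a$, then
$$\mathrm{Prob}\{V\ge2a\}\le e^{-a/3}. \tag{9}$$
If each term is within 1 of its mean and $\mathrm{Var}(V)\le\sigma^2$, then
$$\mathrm{Prob}\{|V-E[V]|\ge a\}\le2\exp\Bigl(-\frac{a^2}{2\sigma^2+2a/3}\Bigr). \tag{10}$$

### A.2 Proof of Lemma 2

Since $nR\le N^2$, we identify the tokens with distinct strings of $b:=2\Lambda$ bits. Let $\xi:=\delta/(8b)$, and let $U$ be the least power of two that is at least $8\Lambda R/\xi$. In each of $\Lambda^2$ repetitions, every token is placed by its owner in one of $U$ buckets, uniformly and independently.

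*Counters.* Fix a repetition, a bucket, a bit position $q\le b$, and a bit value $v\in\{0,1\}$. Let $\mathcal C$ be the set of tokens in that bucket whose $q$th bit is $v$. The corresponding counter at page $i$ is
$$\sum_{c\in\mathcal C}y_{ic}=\frac{(Q(\mu)u)_i}{2w_i},\qquad u_j:=w_j\sum_{r:\,(j,r)\in\mathcal C}\frac1{t_{(j,r)}}.$$
Page $j$ knows $u_j$, and $\|u\|_\infty\le3N^4$. One product with $X$ therefore gives every page this counter with error at most $3N^8\eta\le\xi/2$. There are $2bU\Lambda^2$ counters, which is a moderate number. Below we use only that each error is at most $\xi$.

*Lists.* Page $i$ examines each bucket of each repetition. It skips the bucket unless, for every position $q$, the smaller of the two computed counters is at most $2\xi$. For a bucket that is not skipped, it forms the string $c$ whose $q$th bit indexes the larger counter, breaking ties by 0. Let $\hat y$ be the larger computed counter at position 1. The page puts $c$ in $\mathcal F_i$ if $\hat y\ge1/2$, and also in $\mathcal T_i$ if $\hat y\ge1-\delta/2$.

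*Listed tokens have high scores.* Consider a bucket that is not skipped. Every token in it other than $c$ contributes to one of the $b$ smaller counters, each of which has true value at most $3\xi$. These tokens thus have total score at most $3b\xi$. Let $y':=y_{ic}$ if $c$ is a token in the bucket, and $y':=0$ otherwise. Then
$$|\hat y-y'|\le4b\xi=\delta/2 .$$
Hence every string in $\mathcal F_i$ is a token of score at least $1/4$, and every token in $\mathcal T_i$ has score at least $1-\delta$.

*The lists are short.* We have $E[1/t_c]\le1+\ln N^2\le2\Lambda$. By Lemma 1(i) and (9), except with probability $ne^{-2\Lambda R/3}$,
$$\sum_c\min\{y_{ic},1\}\le4\Lambda R\quad\text{for all }i. \tag{11}$$
This implies $|\mathcal F_i|\le16\Lambda R$.

*Tokens with high scores are listed.* Fix values $t_c$ satisfying (11), a page $i$, and a token $c$ with $y_{ic}\ge3/4$. In one repetition, consider the sum of $\min\{y_{ic'},1\}$ over the other tokens $c'$ in the bucket of $c$. Its mean is at most $4\Lambda R/U\le\xi/2$. By Markov's inequality, it is at most $\xi$ with probability at least $1/2$.

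In that case, since $\xi<1$, the other tokens have total score at most $\xi$. The bucket is then not skipped, the string formed is $c$, and $\hat y\ge y_{ic}-\xi$. Thus $c\in\mathcal F_i$, and also $c\in\mathcal T_i$ if $y_{ic}\ge1$.

All repetitions fail with probability at most $2^{-\Lambda^2}$. A union bound over the at most $N^3$ pairs $(i,c)$ shows that (3) fails with probability at most
$$ne^{-2\Lambda R/3}+N^32^{-\Lambda^2}\le e^{-\Lambda^2/2}. \qquad\blacksquare$$

### A.3 Finite precision

The pages use fixed-point numbers with $P$ fractional bits. Additions are then exact and do not depend on the order of the terms. We regard the stored weights and lists as exact data, and we define the matrices $\widehat Q$, $Z_\ell$, and $\widetilde Q_s$ from them. Rounding thus affects only the evaluation of these matrices on vectors.

The evaluation of a weight, a counter, or an output consists of at most $T_*$ vector operations, where $T_*$ is moderate. Each operation adds two earlier vectors, or multiplies one by a diagonal matrix, by $A$, or by a sampled resolvent. All these multipliers have $\infty$-norm at most $N^2$. For sampled resolvents, this follows from $\|\widehat Q\|_w\le32\Lambda$, which holds by (3) and (4).

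The inputs are bounded by $3N^4$, so all intermediate entries are bounded by $N^{O(T_*)}$. Each operation introduces an error of at most $N^{O(T_*)}2^{-P}$, including the rounding of its coefficients. The later operations amplify it by at most $N^{O(T_*)}$. Hence $P=O(T_*\Lambda)+\Lambda^2$ makes the total rounding error of each evaluation at most $\eta$. The word length is then moderate.

The proofs require weights and output vectors only to accuracy of order $N^{-2}$, and counters only to accuracy $\xi$. The exact-arithmetic bounds meet these requirements with a margin larger than $\eta$. Finally, given the earlier stages, the lists of a sampled resolvent still depend only on its own random bits. All the results therefore hold with this word length. ∎
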